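\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C.\arabic{condition}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Pl}{\mathcal{P}_\ell}
\newcommand{\Pd}{\mathcal{P}_{\mathrm{disc}}}
\newcommand{\Mn}{\mathfrak{M}_n}
\newcommand{\Mlow}{\mathfrak{M}^{\mathrm{low}}_n}
\newcommand{\est}{\widehat{\theta}_n}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\interior}{int}
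\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Distribution free M-estimation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Areces and Duchi determined which convex M-estimation problems can be
  solved uniformly over all data distributions. We give a short proof of
  their full theorem. The lower bounds follow from one inequality, which
  restricts the values that an estimator can take if its worst-case risk is
  merely finite. The upper bound is empirical risk minimization over a finite
  set. The argument is the same in every dimension, and it needs no
  hypothesis testing, conjugate duality, stochastic gradient analysis, or
  epi-convergence.
\end{abstract}

\section{Introduction}

In a convex M-estimation problem, we observe $Z_1^n = (Z_1, \dots, Z_n)$,
drawn i.i.d.\ from an unknown distribution $P$ on a set $\Z$, and seek a
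parameter $\theta \in \Theta$ with small population loss
\begin{equation*}
  L_P(\theta) := \E_P[\ell_Z(\theta)].
\end{equation*}
Areces and Duchi~\cite{ArecesDu26} characterized the triples
$(\ell, \Z, \Theta)$ for which this is possible with no assumptions on $P$.
Our purpose is to prove their characterization by a much shorter route.

We work in their setting. The set $\Theta \subset \R^d$ is closed and convex,
with non-empty interior. Each $\ell_z : \R^d \to \R \cup \{+\infty\}$ is
closed, convex, and finite on $\interior \Theta$, and $\ell_z(\theta)$ is
measurable in $z$. The class $\Pl$ consists of the distributions under which
$\ell_Z(\theta)$ is integrable for $\theta \in \interior\Theta$ and has
integrable negative part for $\theta \in \Theta$. It contains the class $\Pd$
of finitely supported distributions. For $P \in \Pl$, the excess loss
\begin{equation*}
  R_P(\theta) := L_P(\theta) - \inf_{\theta' \in \Theta} L_P(\theta')
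  \in [0, \infty]
\end{equation*}
is well defined on $\Theta$. The two classes give two minimax risks,
\begin{equation*}
  \Mn := \inf_{\est} \sup_{P \in \Pl} \E_{P^n}\big[R_P(\est(Z_1^n))\big]
  \quad \mbox{and} \quad
  \Mlow := \inf_{\est} \sup_{Q \in \Pd} \E_{Q^n}\big[R_Q(\est(Z_1^n))\big],
\end{equation*}
where $\est$ ranges over measurable maps $\Z^n \to \Theta$, so that
$\Mlow \le \Mn$. Whether these risks vanish depends on the following
condition and, for unbounded $\Theta$, on a further condition that we state
in Section~\ref{sec:bounds}.

\begin{condition}
  \label{cond:lip}
  Every compact $\Theta_0 \subset \interior\Theta$ admits a finite $M$ such
  that all of the losses $\ell_z$, $z \in \Z$, are $M$-Lipschitz on
  $\Theta_0$.
\end{condition}

The only earlier proof we know is that of~\cite{ArecesDu26}. For the lower
bounds, it constructs pairs of distributions that are hard to distinguish and
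have no common near-minimizer, and applies Le Cam's method. On unbounded
domains, the construction requires ruling out infinite losses, controlling
directional derivatives at infinity, and building a coercive mixture. Its
upper bounds use stochastic subgradient methods, with an epi-convergence
argument to pass from $\Pd$ to $\Pl$. We avoid these steps by studying the
range of an estimator.

Several ingredients come from earlier work. Lemma~\ref{lemma:direction} is a
weak form of \cite[Lemma~3.7]{ArecesDu26}, and the contraction toward an
interior point in our upper bound is the idea of
\cite[Lemma~3.8]{ArecesDu26}. Adding one troublesome atom to a distribution,
as both proofs do, goes back to Bahadur and Savage~\cite{BahadurSa56}. The
nearest relatives of our main step, Lemma~\ref{lemma:range}, are the results
of \cite[Section~3.6.1]{ArecesDu26}, which use testing to deduce bounds on
the losses from finiteness of the minimax risk. Summing the optimality
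inequalities for two objectives that differ in one term is familiar from
algorithmic stability~\cite{BousquetEl02, ShalevShSrSr10}, and minimizing
over a finite net is the classical skeleton
estimate~\cite[Section~28.3]{DevroyeGyLu96}.

Section~\ref{sec:minimax} states the results and Section~\ref{sec:proofs}
proves them, without appeal to any result of~\cite{ArecesDu26}. We take for
granted only three facts about convexity in $\R^d$~\cite{Rockafellar70}. A
proper convex function is continuous and subdifferentiable on the interior of
its domain. A point outside a convex set can be weakly separated from it by a
hyperplane. The open segment from an interior point of a convex set to any
other point of the set lies in the interior.

\paragraph{Notation}
The norm $\norm{\cdot}$ is Euclidean, $\partial f$ is the subdifferential of
$f$, and $\mathbb{I}_\Theta$ equals $0$ on $\Theta$ and $+\infty$ elsewhere.
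For a list $w = (w_1, \dots, w_m) \in \Z^m$, with repetitions allowed, we
write $\ell_w := \sum_{j=1}^m \ell_{w_j}$, and $(w, w')$ denotes the
concatenation of two lists. The empirical distribution of $Z_1^n$ is $P_n$.

\section{Minimax bounds on the risk}
\label{sec:minimax}

\subsection{Achievable minimizers}

Losses may behave badly, at no cost, on parts of $\Theta$ that an estimator
never needs to visit. The lower bounds of~\cite{ArecesDu26} exclude such
regions through the following definition and assumption.

\begin{definition}
  \label{def:directable}
  A set $C \subset \Theta$ is \emph{directable} if, given any
  $\epsilon > 0$, one can find a compact convex $C_\epsilon$ with
  $C \subset C_\epsilon \subset \Theta$, a finite $S \subset \Z$, and
  $\delta > 0$ with two properties:
  \begin{enumerate}
  \item[(i)] $\dist(\theta, C) \le \epsilon$ for all $\theta \in C_\epsilon$;
  \item[(ii)] every vector of norm at most $\delta$ belongs to
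    $\partial(L_Q + \mathbb{I}_\Theta)(\theta)$ for some
    $\theta \in C_\epsilon$ and some distribution $Q$ on $S$.
  \end{enumerate}
  The \emph{achievable set} $\Theta_{\mathrm{ach}}$ is the intersection of
  all closed half-spaces that meet every directable set (and is $\R^d$ if
  there is no such half-space).
\end{definition}

\begin{assumption}
  \label{ass:ach}
  $\Theta_{\mathrm{ach}} = \Theta$.
\end{assumption}

\subsection{The minimax bounds: compact and unbounded domains}
\label{sec:bounds}

We measure the cost of confining the parameter to a compact set by
\begin{equation*}
  \Delta := \inf_{K} \, \sup_{Q \in \Pd} \, \inf_{\theta \in K} R_Q(\theta)
  \in [0, \infty],
\end{equation*}
where $K$ ranges over the non-empty compact subsets of $\Theta$. The second
condition of~\cite{ArecesDu26} then reads as follows.

\begin{condition}
  \label{cond:tight}
  Condition~\ref{cond:lip} holds and $\Delta = 0$.
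\end{condition}

\begin{theorem}[Areces and Duchi]
  \label{thm:main}
  If Condition~\ref{cond:tight} holds, then $\lim_n \Mn = 0$. If it fails and
  Assumption~\ref{ass:ach} holds, then $\inf_n \Mlow > 0$.
\end{theorem}

When $\Theta$ is compact, each $L_Q$ is bounded below on $\Theta$ and the
choice $K = \Theta$ gives $\Delta = 0$, so the two conditions agree.
Theorem~\ref{thm:main} therefore comprises Theorems~1, 2, and~3 and
Proposition~3 of~\cite{ArecesDu26}. It follows at once from the next three
propositions. Say that an estimator $\est$ has \emph{finite risk} if
\begin{equation*}
  \rho(\est) := \sup_{Q \in \Pd} \E_{Q^n}\big[R_Q(\est(Z_1^n))\big] < \infty.
\end{equation*}
Only these estimators matter for lower bounds on $\Mlow$.

\begin{proposition}
  \label{prop:lip}
  Suppose Assumption~\ref{ass:ach} holds and Condition~\ref{cond:lip} fails.
  Then there are $Q \in \Pd$ and $c > 0$ such that $R_Q(\est(s)) \ge c$ for
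  every $n$, every $\est$ with finite risk, and every $s \in \Z^n$. In
  particular, $\Mlow \ge c$ for all $n$.
\end{proposition}

\begin{proposition}
  \label{prop:tight}
  Under Assumption~\ref{ass:ach}, every estimator with finite risk has
  bounded range, and $\Mlow \ge \Delta$ for all $n$.
\end{proposition}

\begin{proposition}
  \label{prop:upper}
  Under Condition~\ref{cond:lip}, $\limsup_n \Mn \le \Delta$.
\end{proposition}

The last two propositions give slightly more than the theorem. Under
Assumption~\ref{ass:ach} and Condition~\ref{cond:lip}, they identify the
limit:
\begin{equation*}
  \lim_n \Mlow = \lim_n \Mn = \Delta.
\end{equation*}

\begin{example}[A limit that is positive and finite]
  Take $\Theta = [0, \infty)$ and $\Z = \{0, 1, 2, \dots\}$, with the
  $1$-Lipschitz losses $\ell_0(\theta) = \theta$ and
  $\ell_k(\theta) = \max\{1 - \theta/k, 0\}$ for $k \ge 1$. If
  $0 < \theta < k$, the slopes at $\theta$ of mixtures of $\ell_0$ and
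  $\ell_k$ fill $[-1/k, 1]$. Thus $\{\theta\}$ is directable for all
  $\theta > 0$, and Assumption~\ref{ass:ach} holds. Point masses at large $k$
  show that $\Delta \ge 1$, while the constant estimator $0$ has risk at most
  $1$. Hence $\Mlow = \Mn = \Delta = 1$ for all $n$.
\end{example}

\subsection{Proof outline}

If we draw $n$ times from a list of $m$ points that contains a given sample
$s$, we see exactly $s$ with probability at least $m^{-n}$. The output
$\est(s)$ must then minimize the average loss of the whole list to within
$m^n \rho(\est)$. This constant is enormous, but it does not depend on the
entries of the list, and nothing more is needed. A list made of one sample
and one extra point confines the estimator to a convex set, which omits an
interior point of $\Theta$ if Condition~\ref{cond:lip} fails. A list made of
two samples and one extra point shows that the range of the estimator is
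bounded. For the upper bound, Condition~\ref{cond:lip} lets us replace any
compact set by a finite one, at a small cost in every loss simultaneously.

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Background on convexity and achievability}

The first lemma is a case of a textbook
fact~\cite[Theorem~10.6]{Rockafellar70}; we include its proof.

\begin{lemma}
  \label{lemma:pointwise}
  If $\sup_{z} [\ell_z(\theta) - \ell_z(\theta_0)] < \infty$ for all
  $\theta, \theta_0 \in \interior\Theta$, then Condition~\ref{cond:lip}
  holds.
\end{lemma}
\begin{proof}
  Fix $\theta_0 \in \interior \Theta$ and let
  $f_z = \ell_z - \ell_z(\theta_0)$. The convex function $\sup_z f_z$ is
  finite, hence continuous, on $\interior\Theta$, so it is at most $1$ on a
  closed ball in $\interior\Theta$ with center $\theta_0$ and radius
  $2r > 0$. Since $f_z(\theta) + f_z(2\theta_0 - \theta) \ge 0$, we have
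  $|f_z| \le 1$ on this ball. If $\norm{\theta - \theta_0} < r$ and
  $0 \ne g \in \partial \ell_z(\theta)$, then
  $r\norm{g} \le f_z(\theta + r g/\norm{g}) - f_z(\theta) \le 2$. Finitely
  many such neighborhoods cover a compact $\Theta_0 \subset \interior\Theta$.
  All subgradients on $\Theta_0$ thus share one bound $M$, and each $\ell_z$
  is $M$-Lipschitz there.
\end{proof}

The second lemma is our only use of Assumption~\ref{ass:ach}.

\begin{lemma}
  \label{lemma:direction}
  Let Assumption~\ref{ass:ach} hold, let $G$ be an open half-space meeting
  $\Theta$, and let $u$ be a unit vector. There are $Q \in \Pd$,
  $\delta > 0$, and $\theta_1 \in G \cap \Theta$ with $L_Q(\theta_1)$ finite
  and
  \begin{equation}
    \label{eqn:direction}
    L_Q(\theta) \ge L_Q(\theta_1) + \delta \ip{u}{\theta - \theta_1}
    \quad \mbox{for all } \theta \in \Theta.
  \end{equation}
\end{lemma}
\begin{proof}
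  Write $G = \{\theta : \ip{v}{\theta} > t\}$ with $\norm{v} = 1$. For small
  $\epsilon > 0$, the half-space
  $\{\theta : \ip{v}{\theta} \le t + 2\epsilon\}$ does not contain
  $\Theta = \Theta_{\mathrm{ach}}$, so it is disjoint from some directable
  set $C$. Part~(i) of Definition~\ref{def:directable} gives
  $C_\epsilon \subset G$. Part~(ii) gives $Q$ and $\theta_1 \in C_\epsilon$
  with $\delta u \in \partial(L_Q + \mathbb{I}_\Theta)(\theta_1)$, which is
  the claim.\footnote{For $d = 1$, \cite{ArecesDu26} also describes
  $\Theta_{\mathrm{ach}}$ by signs of derivatives. The lemma is immediate
  from that description too: at each $\theta_1 \in \interior\Theta$, one loss
  has a positive subgradient and one has a negative subgradient.}
\end{proof}

\subsection{The range of an estimator with finite risk}

\begin{lemma}
  \label{lemma:range}
  Let $A = \est(\Z^n)$ be the range of an estimator with finite risk. Then
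  \begin{enumerate}
  \item[(i)] $\sup_{z \in \Z} [\ell_z(a) - \ell_z(\theta_0)] < \infty$ for
    each $a \in A$ and $\theta_0 \in \interior \Theta$;
  \item[(ii)] $\sup_{a \in A} \ell_z(a) < \infty$ for each $z \in \Z$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $\rho = \rho(\est)$, let $s \in \Z^n$, and put $a = \est(s)$. Take any
  list $w \in \Z^m$ containing the entries of $s$, and let $Q$ be its
  empirical distribution, so that $L_Q = \ell_w / m$. Under $Q^n$, the sample
  $s$ has probability at least $m^{-n}$. Because $R_Q \ge 0$, this forces
  $R_Q(a) \le m^n \rho$, that is,
  \begin{equation}
    \label{eqn:key}
    \ell_w(a) \le \ell_w(\theta) + m^{n+1} \rho
    \quad \mbox{for all } \theta \in \Theta.
  \end{equation}

  For (i), take $w = (s, z)$ and $\theta = \theta_0$. The right side
  of~\eqref{eqn:key} is finite and no loss equals $-\infty$, so $\ell_s(a)$
  and $\ell_z(a)$ are finite. Thus every loss is finite on $A$, and
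  \begin{equation*}
    \ell_z(a) - \ell_z(\theta_0)
    \le \ell_s(\theta_0) - \ell_s(a) + (n+1)^{n+1} \rho.
  \end{equation*}
  The right side does not depend on $z$.

  For (ii), fix a sample $s'$, and put $a' = \est(s')$ and $w = (s, s')$.
  Apply~\eqref{eqn:key} to $a$ with the list $(w, z)$, and to $a'$ with the
  list $w$:
  \begin{align*}
    \ell_w(a) + \ell_z(a)
    & \le \ell_w(a') + \ell_z(a') + (2n+1)^{n+1}\rho, \\
    \ell_w(a') & \le \ell_w(a) + (2n)^{n+1}\rho.
  \end{align*}
  All terms are finite, and adding gives
  $\ell_z(a) \le \ell_z(a') + 2(2n+1)^{n+1}\rho$. The right side does not
  depend on $a$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lip}}

Since Condition~\ref{cond:lip} fails, Lemma~\ref{lemma:pointwise} provides
$\theta_0, x \in \interior\Theta$ such that $x$ lies outside the non-empty
convex set
\begin{equation*}
  D := \Big\{\theta \in \Theta :
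  \sup_{z \in \Z} [\ell_z(\theta) - \ell_z(\theta_0)] < \infty \Big\}.
\end{equation*}
Choose a unit vector $v$ with $\ip{v}{\theta} \le \ip{v}{x}$ for all
$\theta \in D$. The half-space $G = \{\theta : \ip{v}{\theta} > \ip{v}{x}\}$
meets $\Theta$, because $x$ is an interior point.
Lemma~\ref{lemma:direction} with $u = -v$ gives $Q$, $\delta$, and
$\theta_1 \in G \cap \Theta$ such that, for all $\theta \in D$,
\begin{equation*}
  R_Q(\theta) \ge L_Q(\theta) - L_Q(\theta_1)
  \ge \delta \ip{v}{\theta_1 - \theta}
  \ge \delta \ip{v}{\theta_1 - x} =: c > 0.
\end{equation*}
By Lemma~\ref{lemma:range}(i), every estimator with finite risk, whatever its
sample size, takes all of its values in $D$. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

Let $\est$ have finite risk and range $A$. By Lemma~\ref{lemma:range}(ii),
$L_Q$ is bounded above on $A$ for each $Q \in \Pd$.
Inequality~\eqref{eqn:direction}, with any choice of $G$, then shows that
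$\ip{u}{\cdot}$ is bounded above on $A$ for each unit vector $u$. Taking $u$
to be the signed coordinate vectors, we see that $A$ is bounded. Its closure
$K$ is a compact subset of $\Theta$, and so
\begin{equation*}
  \rho(\est) \ge \sup_{Q \in \Pd} \, \inf_{\theta \in K} R_Q(\theta)
  \ge \Delta.
\end{equation*}
Taking the infimum over estimators gives $\Mlow \ge \Delta$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

We may assume $\Delta < \infty$. Translate so that $0 \in \interior\Theta$,
and subtract $\ell_z(0)$ from $\ell_z$ so that $\ell_z(0) = 0$. The
subtracted term is integrable under each $P \in \Pl$, so this affects neither
the excess losses nor integrability under $P$. Fix $\epsilon > 0$ and a
compact $K \subset \Theta$ with $\inf_K R_Q \le \Delta + \epsilon$ for all
$Q \in \Pd$.

\paragraph{Reducing to a finite set.}
Condition~\ref{cond:lip}, on a ball about $0$, bounds the subgradients at $0$
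uniformly in $z$. Hence there is $b < \infty$ with $\ell_z \ge -b$ on $K$ for
all $z$. Choose $\eta \in (0,1)$ with $\eta b \le \epsilon$. By convexity,
\begin{equation*}
  \ell_z((1-\eta)\theta) \le (1-\eta)\ell_z(\theta)
  \le \ell_z(\theta) + \epsilon
  \quad \mbox{for all } \theta \in K,~ z \in \Z.
\end{equation*}
The set $(1-\eta)K \cup \{0\}$ is compact and lies in $\interior\Theta$, so
the losses have a common Lipschitz constant $M > 0$ on it. Let
$F \subset (1-\eta)K$ be a finite $(\epsilon/M)$-net of $(1-\eta)K$. Then
$|\ell_z| \le B := M \max_{a \in F} \norm{a}$ on $F$, and for each
$\theta \in K$ some $a \in F$ satisfies
$\ell_z(a) \le \ell_z(\theta) + 2\epsilon$ for all $z$. By the choice of $K$,
\begin{equation}
  \label{eqn:finite}
  \min_{a \in F} L_Q(a) \le L_Q(\theta) + \Delta + 3\epsilon
  \quad \mbox{for all } Q \in \Pd,~ \theta \in \Theta.
\end{equation}

\paragraph{Minimizing the empirical loss.}
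Let $\est$ minimize $L_{P_n}$ over $F$, with ties broken in a fixed order;
this is a measurable estimator. Take $P \in \Pl$ and $\theta \in \Theta$ with
$L_P(\theta) < \infty$. Since $P_n$ is finitely supported,
\eqref{eqn:finite} applies to it and yields
\begin{equation*}
  L_P(\est) \le L_{P_n}(\theta) + \Delta + 3\epsilon
  + \sum_{a \in F} |L_P(a) - L_{P_n}(a)|.
\end{equation*}
Each $L_{P_n}(a)$ has mean $L_P(a)$ and variance at most $B^2/n$, while
$L_{P_n}(\theta)$ has mean $L_P(\theta)$. Taking expectations and then the
infimum over $\theta$,
\begin{equation*}
  \E_{P^n}\big[R_P(\est)\big]
  \le \Delta + 3\epsilon + \frac{|F| B}{\sqrt{n}}.
\end{equation*}
Neither $F$ nor $B$ depends on $P$ or $n$. Let $n \to \infty$ and then
$\epsilon \downarrow 0$. \qed

\section{Discussion}

The proof separates the statistical part of the lower bounds from the
geometric part. The statistical part is Lemma~\ref{lemma:range}, which uses
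neither convexity nor finite dimension: it holds for any parameter set, with
$\theta_0$ any point at which all the losses are finite. It may therefore be
of use in the infinite-dimensional problems that
\cite[Section~4]{ArecesDu26} leaves open. The examples there show that the
geometric part would have to change.

The lemma does rely on the risk being an expectation, as it is in
Theorem~\ref{thm:main}, because it charges the estimator for samples of very
small probability. For guarantees required to hold only with a fixed
probability, testing arguments such as those of~\cite{ArecesDu26} remain the
natural tool.

\begin{thebibliography}{9}

\bibitem{ArecesDu26}
F.~Areces and J.~Duchi.
\newblock Distribution free M-estimation.
\newblock arXiv:2505.22807, 2025. Result and section numbers refer to the
version dated November 2026. Conference version in \emph{Proceedings of the
29th International Conference on Artificial Intelligence and Statistics},
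PMLR 300:3619--3627, 2026.

\bibitem{BahadurSa56}
R.~R. Bahadur and L.~J. Savage.
\newblock The nonexistence of certain statistical procedures in nonparametric
problems.
\newblock \emph{Annals of Mathematical Statistics}, 27(4):1115--1122, 1956.

\bibitem{BousquetEl02}
O.~Bousquet and A.~Elisseeff.
\newblock Stability and generalization.
\newblock \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{DevroyeGyLu96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\newblock \emph{A Probabilistic Theory of Pattern Recognition}.
\newblock Springer, 1996.

\bibitem{Rockafellar70}
R.~T. Rockafellar.
\newblock \emph{Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem{ShalevShSrSr10}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan.
\newblock Learnability, stability and uniform convergence.
\newblock \emph{Journal of Machine Learning Research}, 11:2635--2670, 2010.

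\end{thebibliography}

\end{document}
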